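# A Packet-Length Law for Linear Time-Invariant Distributed Average Tracking under Packet-Drops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-stage distributed average tracking gains accuracy by adding stages, and every stage lengthens the packets. This paper asks how much of that communication is needed. The network is connected and undirected, its links fail independently, and the references are constant. The agents run identical, diffusively coupled, linear time-invariant algorithms that store $n$ scalars, transmit $m\le n$ scalars per step, and forget their entire initial state in mean square with time constant $T$. The negative logarithm of the optimal stationary mean-square error is shown to lie between two expressions of the form $2n\operatorname{arsinh}(cmT/n)$, up to $O(m\ln(2n/m))$. The two values of $c$ are explicit, and they coincide on complete graphs with a common drop rate. In particular, one transmitted scalar and about $T$ stored scalars give an error exponentially small in $T$. If stability must also survive every uniform reduction of the delivery probabilities, then for fixed $n,m$ and graph diameter above $m$, the optimal error has order $T^{-2m}$ and is attained by the usual first-order cascade.

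## I. Introduction

In distributed average tracking (DAT), the accuracy that a network can reach is limited by its links, by what each agent stores and transmits, and by how quickly the agents must recover from a wrong initialization. Multi-stage algorithms tie storage and transmission together, since both grow with the number of stages. This paper separates the two costs and investigates what each of them buys when packets are dropped.

A survey of DAT is given in [1]. Integral action removes the stationary error on a fixed graph [2], while damping gives robustness to initialization at the price of a bias [3]. Franceschelli and Gasparri [4] reduced this bias with a cascade of damped consensus filters, and second-order stages were introduced in [5]. Chen, Chen, Guo, Hua, and Chen [6] adapted the cascade to packet-drops, input delays, and reference noise. They bounded the norm of its expected error and pointed to a trade-off among communication/computation cost, error, and convergence time. Other designs rely on sliding modes with a single transmitted scalar [7], on the alternating direction method of multipliers [8], or on adaptive scheduling with a prescribed initialization [9].

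These works analyze particular algorithms and leave the best possible trade-off undetermined. Limitations imposed by unreliable channels are known for stabilization [10], [11] and for consensus of unstable agents [12], [13]. They do not bound the stationary error of stable agents.

This paper bounds that error over all identical, diffusively coupled, internally stable linear time-invariant agents, for constant references. A first-order cascade with $m$ stages and time constant $T$ has mean-square error at least $(4T)^{-2m}$. With $n$ stored scalars, the same packets are shown to support the order $T^{-2n}$ for fixed $n$, and $e^{-\Theta(mT)}$ for $n=m\lceil T\rceil$ and large $T$. A converse of the same form holds on every connected network, and its leading constant is exact on complete graphs with a common drop rate. A second result explains the long packets of the cascade. For fixed memory and diameter above $m$, its order $T^{-2m}$ is optimal among algorithms that remain stable however rare deliveries become.

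Several tools are borrowed. Treating drops as noise under a signal-to-noise constraint follows [10], [11]. The design is inspired by exponentially accurate noise shaping [14], where Chebyshev polynomials also occur [15], and it uses a conformal transformation as in gain-margin problems [16]. Lemma 6 uses the method of weighted logarithmic potentials [17].

Sections II and III give the preliminaries and the problem. Section IV constructs the algorithm, and Section V proves the bounds. An example and conclusions follow in Sections VI and VII.

## II. Preliminaries

### A. Notation

The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean (or spectral) and Frobenius norms, and $\Pi=I-\mathbf 1\mathbf 1^\top/N$. An integral without limits is the average over the circle $|w|=1$. Square roots are principal, with boundary values taken by continuity. Unless stated otherwise, $\kappa$ is a positive constant that depends only on the graph and the drop rates and may change between occurrences.

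Two elementary inequalities will be used:

$$|1-a\zeta|^2\ge a|1-\zeta|^2\qquad(0<a<1,\ |\zeta|\le1),\tag{1}$$

$$\operatorname{arsinh}(tx)\le\operatorname{arsinh}x+\ln t\qquad(t\ge1,\ x\ge0).\tag{2}$$

Also, let $X'\succ0$ and $0\preceq X\preceq tX'$ with $t\ge1$. If $x^\top Xx\le x^\top X'x$ on a subspace of codimension at most $m$, the Courant–Fischer theorem gives

$$\det X\le t^m\det X'.\tag{3}$$

### B. Graph Theory

The graph is undirected and connected, with $N\ge2$ nodes and maximum degree $d_{\max}$. An edge $e=\{i,j\}$ has incidence vector $\iota_e$. As in [6], its delivery indicator $\theta_e(k)=\theta_{ij}(k)=\theta_{ji}(k)$ is a Bernoulli variable, independent across edges and times. The drop rate is $p_e\in(0,1)$, and $q_e=1-p_e$. For non-neighbors, $\theta_{ij}=0$.

The random Laplacian is $L(k)=\sum_e\theta_e(k)\iota_e\iota_e^\top$. Its expectation $\bar L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. Define

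$$\gamma=\min_{\epsilon}\ \max_{x\perp\mathbf 1,\ \|x\|=1}\mathbb E\|(I-\epsilon L(k))x\|^2,\qquad \beta=\sum_e\frac{q_e}{p_e}.\tag{4}$$

Here $\gamma>0$ because all links can fail together, and $\gamma<1$ by taking $\epsilon>0$ small. The two constants in the main result are

$$c_-=\ln\frac1\gamma,\qquad c_+=\ln\Big(1+\frac{\beta}{N-1}\Big).$$

For a common drop rate $p$,

$$\mathbb E[(I-\epsilon L(k))^2]=(I-\epsilon\bar L)^2+2p\epsilon^2\bar L.\tag{5}$$

If the graph is also complete, then $\bar L=N(1-p)\Pi$, and minimizing over $\epsilon$ gives

$$c_-=c_+=\ln\Big(1+\frac{N(1-p)}{2p}\Big).\tag{6}$$

### C. Mean-Square Stability

Let $(\mathcal A(k),\mathcal B(k))$ be i.i.d. with finitely many values. The recursion $x(k+1)=\mathcal A(k)x(k)$ is *mean-square stable* if $\mathbb E\|x(k)\|^2\to0$ for every $x(0)$.

**Lemma 1** ([18, Ch. 3]). *Mean-square stability holds if and only if the map $X\mapsto\mathbb E[\mathcal AX\mathcal A^\top]$ has spectral radius below one. In that case some $X\succ0$ satisfies $X\succ\mathbb E[\mathcal AX\mathcal A^\top]$, and the first two moments of $x(k+1)=\mathcal A(k)x(k)+\mathcal B(k)$ have limits independent of $x(0)$.*

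## III. Problem Description

Agent $i$ has a constant reference $r_i$, a state $x_i\in\mathbb R^n$, a packet $v_i\in\mathbb R^m$, and a scalar estimate $y_i$. All agents use the same real matrices:

$$\begin{aligned}
v_i(k)&=Cx_i(k)+Gr_i,\\
x_i(k+1)&=Ax_i(k)+Fr_i-B\sum_j\theta_{ij}(k)\big(v_i(k)-v_j(k)\big),\\
y_i(k)&=Hx_i(k)+Jr_i.
\end{aligned}\tag{7}$$

Write $M_j=A-\lambda_jBC$. Throughout, $n\ge m\ge1$, $T\ge1$, and $\rho=e^{-1/T}$, so that $1/(2T)\le1-\rho\le1/T$.

**Assumption 1.** The algorithm has the following properties.

1. *Time constant at most $T$:* for $r=0$ and every $x(0)$, $\limsup_k(\mathbb E\|x(k)\|^2)^{1/(2k)}\le\rho$.
2. *Consistency:* $J+H(I-A)^{-1}F=1$, that is, equal references are tracked exactly.

Taking expectations in (7) shows that $A$ and all $M_j$ then have spectral radius at most $\rho$. With $\bar r=N^{-1}\sum_ir_i$, the stationary error is

$$\Delta=\max_{\|\Pi r\|=1}\ \lim_{k\to\infty}\mathbb E\|y(k)-\bar r\mathbf 1\|^2.$$

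The objective is to determine $\Delta^*(n,m,T)$, the infimum of $\Delta$ under Assumption 1.

The model excludes shared schedules, per-neighbor storage, and undamped integrators. The time constant is an asymptotic rate and does not limit the size of transients. Input delay and reference noise are omitted in order to isolate the effect of drops. The algorithm of [6] then reduces to the first-order cascade

$$x^l(k+1)=\big((1-\alpha)I-\epsilon L(k)\big)x^l(k)+\alpha x^{l-1}(k),\quad l=1,\dots,m,\tag{8}$$

with $x^0=r$, $y=x^m$, and $n=m$. Along an eigenvector for $\lambda_2$, its stationary mean gain is $(\alpha/(\alpha+\epsilon\lambda_2))^m$. Assumption 1 forces $\alpha\ge1-\rho$ and $0<\alpha+\epsilon\lambda_2<2$. Hence $\Delta\ge(4T)^{-2m}$ for every tuning of (8).

## IV. Algorithm Design

The design keeps the cascade but replaces the one-step memory of each stage by a local filter. Let $w$ denote the backward shift, and let $\epsilon$ attain the minimum in (4). The algorithm is

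$$v^l=\psi_l(w)\big[(I-\epsilon L)v^l\big]+\alpha_lv^{l-1},\qquad\alpha_l=1-\psi_l(1),\tag{9}$$

for $l=1,\dots,m$, with $v^0=r$ and $y=v^m$. Each stage transmits one scalar.

A filter is called *admissible of order $d$* if

$$\psi(w)=1-\frac{(1-\rho w)^d}{D(w)},\qquad\sigma:=\max_{|w|\le1/\rho}|\psi(w)|<\gamma^{-1/2},\tag{10}$$

where $D$ is a real polynomial of degree at most $d$, with $D(0)=1$ and no zero in $|w|\le1/\rho$. Its *gain* is

$$g=\frac{1-\psi(1)}{1-\sigma\sqrt\gamma}>0.$$

The choice $\psi=\rho w$ gives a first-order stage. Higher orders can exploit the margin between $1$ and $\gamma^{-1/2}$ to make $1-\psi(1)$ much smaller.

To construct such a filter, let $\mathcal C_d$ be the Chebyshev polynomial of the first kind, and set

$$b=\frac{c_-}{2d}\Big(1-\frac1{2d}\Big),\qquad\eta^2=\frac{\min(c_-,1)}{4d}.$$

The even polynomial $t^{2d}(1+\eta^2\mathcal C_d(b/t)^2)$ has degree $2d$ and is positive on the real line. It therefore equals $|P(\mathrm it)|^2$ for a real polynomial $P$ of degree $d$ with $P(1)>0$ and all zeros in $\operatorname{Re}z<0$. Thus $f(z)=z^d/P(z)$ is a classical Chebyshev high-pass filter. Put $f_0=f(1)$ and

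$$\psi(w)=\frac{f_0-f(z)}{f_0\,(1-f_0f(z))},\qquad z=\frac{1-\rho w}{1+\rho w}.\tag{11}$$

**Lemma 2.** *The filter (11) is admissible of order $d$, and*

$$g\le\kappa\,d^{3/2}\exp\big(-d\operatorname{arsinh}(c_-T/d)\big).$$

*Proof.* The disc $|w|\le1/\rho$ corresponds to $\operatorname{Re}z\ge0$, including infinity. There $|f|\le1$ by the maximum principle, and $0<f_0<1$. Hence $|\psi|\le1/f_0$. Moreover, $\psi(0)=0$ and

$$1-\psi=\frac{(1-f_0^2)f}{f_0(1-f_0f)}=\frac{(1-f_0^2)z^d}{f_0(P(z)-f_0z^d)}.\tag{12}$$

Multiplying the numerator and denominator by $(1+\rho w)^d$ gives the form required in (10).

Let $O(z)=(b+\sqrt{z^2+b^2})/z$. For $|t|\ge b$, one has $|O(\mathrm it)|=1$ and $|\mathcal C_d(b/t)|\le1$. For $0<|t|<b$,

$$\tfrac12|O(\mathrm it)|^d\le|\mathcal C_d(b/t)|\le|O(\mathrm it)|^d.$$

The function $fO^d$ is analytic in the right half-plane, and it is continuous and zero-free on the closure, including infinity. The maximum principle for it and its reciprocal gives

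$$(1+\eta^2)^{-1/2}\le|fO^d|\le2/\eta.\tag{13}$$

For real $z>0$, $\ln O(z)=\operatorname{arsinh}(b/z)$. At $z=1$, (13) yields

$$f_0\ge e^{-\eta^2/2-db}\ge\sqrt\gamma\,e^{c_-/(8d)}.$$

Thus $\psi$ is admissible, and $(1-\sigma\sqrt\gamma)^{-1}\le\kappa d$.

At $w=1$, one has $z=\tanh(1/(2T))\le1/(2T)$. By (12) and (13),

$$1-\psi(1)\le\frac{2f(z)}{f_0}\le\frac4{\eta\sqrt\gamma}e^{-d\operatorname{arsinh}(2bT)}\le\frac8{\eta\sqrt\gamma}e^{-d\operatorname{arsinh}(c_-T/d)}.$$

The last step uses (2) and $(1-1/(2d))^d\ge1/2$. ∎

## V. Convergence Analysis

### A. Performance of the Design

**Lemma 3.** *With admissible filters of orders $d_l$ and gains $g_l$, algorithm (9) has the form (7) with $n=\sum_ld_l$, satisfies Assumption 1, and has $\Delta\le\prod_lg_l^2$.*

*Proof.* Take a companion realization $\psi_l=wC_l(I-wA_l)^{-1}B_l$ of dimension $d_l$, with $\det(I-wA_l)=D_l(w)$. The spectral radius of $A_l$ is below $\rho$. The resulting matrix $A$ in (7) is block triangular, with diagonal blocks $A_l+B_lC_l$, and

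$$\det\big(I-w(A_l+B_lC_l)\big)=D_l(1-\psi_l)=(1-\rho w)^{d_l}.$$

The network average of the states evolves by $A$ and therefore converges at rate $\rho$. Consistency follows from $\alpha_l=1-\psi_l(1)$.

For the disagreement, let $\varrho\in\{\rho,1\}$ and define

$$\|s\|_*^2=\sum_{k=0}^{k_0}\varrho^{-2k}\,\mathbb E\|s(k)\|^2.$$

By Parseval's identity and causality, $\psi_l$ amplifies this norm by at most $\sigma_l$. The matrix $L(k)$ commutes with $\Pi$ and is independent of $v^l(k)$. Thus

$$\|\Pi v^l\|_*\le\sigma_l\sqrt\gamma\,\|\Pi v^l\|_*+\alpha_l\|\Pi v^{l-1}\|_*+O(1),\tag{14}$$

where the last term comes from the initial state and is bounded uniformly in $k_0$.

For $r=0$ and $\varrho=\rho$, induction on $l$ bounds all these norms uniformly in $k_0$. The same then holds for the disagreement of the filter states, which proves the time-constant condition. For $\varrho=1$, dividing (14) by $\sqrt{k_0}$ and using Lemma 1 gives

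$$\lim_k\mathbb E\|\Pi v^l(k)\|^2\le g_l^2\lim_k\mathbb E\|\Pi v^{l-1}(k)\|^2.$$

Since the network average of $y$ tends to $\bar r$, the bound follows. ∎

### B. Limits on Every Algorithm

The converse has three steps. Stability bounds a sensitivity function on a circle. A small error forces this function to be small at an interior point. Its degree then limits how small it can be.

**Lemma 4.** *Suppose that (7) with $r=0$ is mean-square stable.*

*(i) The function $s(w)=\prod_{j=2}^N\dfrac{\det(I-wA)}{\det(I-wM_j)}$ satisfies $\displaystyle\int|s|^{2/(m(N-1))}\le e^{c_+}$.*

*(ii) For $j\ge2$ and $0<a<1$, the spectral radius of $a\lambda_jC(I-aM_j)^{-1}B$ is at most $\sqrt{\beta/(1-a)}$.*

*Proof.* Let the columns of $V$ be orthonormal eigenvectors of $\bar L$ for $\lambda_2,\dots,\lambda_N$. Set

$$E_e=(V^\top\iota_e)\otimes I_m,\quad\Lambda=\sum_eq_eE_eE_e^\top,\quad\mathbf B=I_{N-1}\otimes B,\quad\mathbf C=I_{N-1}\otimes C,$$

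and $\mathbf M=\operatorname{diag}(M_2,\dots,M_N)$. The disagreement evolves by the random matrix $\mathbf M-\sum_e(\theta_e-q_e)\mathbf BE_eE_e^\top\mathbf C$.

Take $X$ from Lemma 1 for this recursion, and put $Y=\mathbf CX\mathbf C^\top+\delta I$ and $Y_e=E_e^\top YE_e$. For small $\delta>0$,

$$X\succeq\mathbf MX\mathbf M^\top+\mathbf BW\mathbf B^\top,\qquad W=\sum_ep_eq_eE_eY_eE_e^\top.\tag{15}$$

Here $Y_e\succ0$, and $W\succ0$ by connectivity. Define

$$R(w)=wW^{-1/2}\Lambda\mathbf C(I-w\mathbf M)^{-1}\mathbf BW^{1/2}=\sum_{k\ge1}R_kw^k.$$

Sylvester's determinant identity gives $s=\det(I-R)$. Iterating (15) gives

$$\sum_kR_kR_k^\top\preceq Z:=W^{-1/2}\Lambda Y\Lambda W^{-1/2}.$$

Every term of the sum

$$\sum_eq_e\begin{bmatrix}p_eE_eY_eE_e^\top&E_eE_e^\top\\E_eE_e^\top&p_e^{-1}E_eY_e^{-1}E_e^\top\end{bmatrix}$$

is positive semidefinite. A Schur complement therefore yields $\Lambda W^{-1}\Lambda\preceq\sum_e(q_e/p_e)E_eY_e^{-1}E_e^\top$. Taking the trace against $Y$ shows that $\operatorname{tr}Z\le m\beta$. With $m'=m(N-1)$, the arithmetic–geometric mean inequality and Parseval's identity give

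$$\int|s|^{2/m'}\le\frac1{m'}\int\|I-R\|_F^2\le1+\frac{\operatorname{tr}Z}{m'}\le e^{c_+}.$$

For (ii), the Cauchy–Schwarz inequality gives

$$\|Y^{1/2}\Lambda x\|^2\le\beta\sum_ep_eq_e\|Y^{1/2}E_eE_e^\top x\|^2=\beta x^\top Wx.$$

Thus $Z\preceq\beta I$, and $\|R(a)\|^2\le\beta\sum_{k\ge1}a^{2k}\le\beta/(1-a)$. The matrix $R(a)$ is similar to the direct sum of the matrices in (ii). ∎

**Lemma 5.** *For a consistent, mean-square stable algorithm (7), every $j\ge2$, and every $0<a<1$,*

$$\Delta\ge a^n\Big(\frac{1-a}{1+\beta}\Big)^m\frac{\det(I-A)^2}{\det(I-aM_j)^2},\tag{16}$$

$$\Delta\ge\frac{\det(I-A)^2}{2^n(1+\beta)^m\det(I-M_j)}.\tag{17}$$

*Proof.* Write $\lambda=\lambda_j$ and $M=M_j$. Take $r=\phi$, a unit eigenvector of $\bar L$ for $\lambda$, so that $\bar r=0$. Put

$$\xi=\sum_i\phi_ix_i-(I-A)^{-1}F,\qquad G_0=G+C(I-A)^{-1}F.$$

Let $\phi_e$ and $v_e$ denote differences across edge $e$. Then

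$$\phi^\top y=1+H\xi,\qquad\xi(k+1)=A\xi(k)-Bu(k),\qquad u=\sum_e\theta_e\phi_ev_e.$$

Given the past, $u$ has mean $\sum_eq_e\phi_ev_e=\lambda(C\xi+G_0)$ and covariance $\sum_ep_eq_e\phi_e^2v_ev_e^\top$. By Cauchy–Schwarz, the outer product of this mean is at most $\beta$ times this covariance.

Let $\bar\xi$ and $\Sigma$ be the limiting mean and covariance of $\xi$. Let $\bar u$ be the limiting mean of $u$, and $W$ the limit of its expected conditional covariance. It follows that

$$(I-A)\bar\xi=-B\bar u,\qquad\Sigma=M\Sigma M^\top+BWB^\top,\qquad\lambda^2C\Sigma C^\top+\bar u\bar u^\top\preceq\beta W.\tag{18}$$

It suffices to treat $\Sigma\succ0$. Indeed, the stable values of $(A,B,C,F,G)$ form an open set, on which $\det\Sigma$ is given by one rational function. This function is nonzero when $C=0$, $F=0$, $A$ is a nilpotent shift, and $BG$ is a cyclic vector of $A$. Hence $\Sigma\succ0$ on a dense subset. With $J$ determined by consistency, both sides of (16) and (17) are continuous in the parameters.

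Change the local coordinates so that $\Sigma=I$. By Cauchy–Schwarz,

$$\Delta\ge(1+H\bar\xi)^2+\|H\|^2\ge\frac1{1+\|\bar\xi\|^2}=\frac{\det(I-A)^2}{\det X_0},$$

where $X_0=(I-A)(I+\bar\xi\bar\xi^\top)(I-A)^\top$. The matrix $Z=BWB^\top=I-MM^\top$ has rank at most $m$. Since $I-A=I-M-\lambda BC$, (18) implies

$$x^\top X_0x\le\Big(\|(I-M)^\top x\|+\sqrt{\beta x^\top Zx}\Big)^2.$$

Put $X_1=(I-M)(I-M)^\top+Z=2I-M-M^\top\succ0$. Then $X_0\preceq(1+\beta)X_1$, and $x^\top X_0x\le x^\top X_1x$ on $\ker Z$. By (3), $\det X_0\le(1+\beta)^m\det X_1$.

Next,

$$X_2:=(I-aM)(I-aM)^\top=a(I-M)(I-M)^\top+a(1-a)Z+(1-a)^2I.$$

Thus $aX_1\preceq X_2/(1-a)$, and $ax^\top X_1x\le x^\top X_2x$ on $\ker Z$. A second use of (3) proves (16).

The Ostrowski–Taussky inequality [19] states that $\det((X+X^\top)/2)\le\det X$ for real $X$ with $X+X^\top\succ0$. It gives $\det X_1\le2^n\det(I-M)$, and hence (17). ∎

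**Lemma 6.** *Let $\chi_0,\chi_1$ be polynomials of degree at most $n$, equal to one at zero and zero-free in $|w|\le1$. Suppose that $\int|\chi_0/\chi_1|^{2/m}\le e^c$ with $c>0$. For any $\rho\in(0,1)$ and $z_1=(1-\rho)/(1+\rho)$,*

$$\ln\left|\frac{\chi_1(\rho)}{\chi_0(\rho)}\right|^2\le2n\operatorname{arsinh}\frac{cm}{2nz_1}+2m.$$

*Proof.* Put $b=cm/(2n)$, $S(z)=\sqrt{z^2+b^2}$, $S_1=S(z_1)$, and $\Gamma=(1-z_1^2)/S_1$. The function

$$h(\zeta)=\frac{\Gamma z}{S(z)+S_1},\qquad z=\frac{1-\zeta}{1+\zeta},$$

is analytic in the unit disc and continuous on its closure. At $\zeta=e^{\mathrm i\vartheta}$, one has $z=-\mathrm it$ with $t=\tan(\vartheta/2)$, and

$$\omega:=\operatorname{Re}h=\Gamma\frac{|t|\sqrt{(t^2-b^2)_+}}{t^2+z_1^2}\in[0,\Gamma],\qquad\Omega:=\int\omega=\frac{\Gamma}{S(1)+S_1}\le\frac1{S_1}.$$

Define

$$\Psi(\zeta)=\ln(1-\rho\zeta)+\int\omega(w)\ln(1-\zeta w),\qquad U=\operatorname{Re}\Psi.$$

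Since $\omega$ is even in $\vartheta$, the Schwarz formula gives $h(\zeta)=\int\omega\frac{1+\zeta w}{1-\zeta w}$. Consequently,

$$2\zeta\Psi'=1+\Omega-\frac{1+\rho\zeta}{1-\rho\zeta}-h=1+\Omega-z_1-\Gamma\frac{zS(z)-z_1S_1}{z^2-z_1^2}.$$

Thus $\Psi'$ extends continuously to the circle, where

$$\frac{dU}{d\vartheta}=-\operatorname{Im}(\zeta\Psi')=\frac\Gamma2\,\frac{t\sqrt{(b^2-t^2)_+}}{t^2+z_1^2}.$$

The harmonic function $U$ takes its extrema over the closed disc on the circle. Since $d\vartheta/dt\le2$ and $\Gamma\le1/S_1$,

$$\max U-\min U\le\frac1{S_1}\int_0^b\frac{t\sqrt{b^2-t^2}}{t^2+z_1^2}\,dt=\operatorname{arsinh}\frac b{z_1}-\frac b{S_1}.\tag{19}$$

Factor $\chi_0=\prod_{l=1}^n(1-\mu_lw)$ and $\chi_1=\prod_{l=1}^n(1-\mu_l'w)$, with $|\mu_l|,|\mu_l'|<1$. Then

$$\ln\left|\frac{\chi_1(\rho)}{\chi_0(\rho)}\right|^2=2\sum_l\big(U(\mu_l')-U(\mu_l)\big)+m\int\omega\ln\left|\frac{\chi_0}{\chi_1}\right|^{2/m}.$$

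By Jensen's inequality and $S(1)\le1+S_1$, the last integral is at most

$$\Omega\ln(\Gamma e^c/\Omega)=\Omega\big(c+\ln(S(1)+S_1)\big)\le c/S_1+2.$$

Combine this with (19). The terms containing $1/S_1$ cancel because $2nb=cm$. ∎

### C. The Optimal Trade-Off

**Theorem 1.** *Consider a connected network with independent symmetric drops of rates $p_e\in(0,1)$, and the algorithms (7) satisfying Assumption 1. Let*

$$\Phi(c)=2n\operatorname{arsinh}\frac{cmT}{n}.$$

*For all $n\ge m\ge1$ and $T\ge1$,*

$$\Phi(c_-)-3m\ln\frac nm-\kappa m\ \le\ \ln\frac1{\Delta^*(n,m,T)}\ \le\ \Phi(c_+)+2m\ln\frac nm+\kappa m,$$

*where $\kappa$ depends only on the graph and the drop rates. On a complete graph with a common drop rate, $c_-=c_+$ is given by (6).*

*Proof.* For the left inequality, use the filters (11) with orders $d_l\in\{\lfloor n/m\rfloor,\lceil n/m\rceil\}$ summing to $n$. Since $d_l\le(n/m)(1+m/n)$, (2) gives

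$$\sum_ld_l\operatorname{arsinh}(c_-T/d_l)\ge\tfrac12\Phi(c_-)-m.$$

Lemmas 2 and 3, together with $d_l\le2n/m$, prove the claim.

For the right inequality, take any algorithm in the class and any $\rho'\in(\rho,1)$. The triple $(A/\rho',B/\rho',C)$ is mean-square stable. Set $a=e^{-m^2/n^2}$ and

$$\chi_0(w)=\det(I-wA/\rho')^{N-1},\qquad\chi_1(w)=\prod_{j=2}^N\det(I-awM_j/\rho').$$

Lemma 4(i) and (1) give

$$\int|\chi_0/\chi_1|^{2/(m(N-1))}\le a^{-n/m}e^{c_+}=e^{c_++m/n}.$$

Apply Lemma 6 at the point $\rho'$, with $n(N-1)$ and $m(N-1)$ in place of $n$ and $m$, and let $\rho'\downarrow\rho$. For some $j\ge2$,

$$\ln\frac{\det(I-aM_j)^2}{\det(I-A)^2}\le2n\operatorname{arsinh}\frac{(c_++m/n)m}{2n\tanh(1/(2T))}+2m.$$

By (2), deleting the term $m/n$ lowers the right side by at most $2m/c_+$. Also, $\frac12\coth(1/(2T))\le T+\frac12$, and $\operatorname{arsinh}$ is 1-Lipschitz. The right side is therefore at most $\Phi(c_+)+(c_++2/c_++2)m$. Substitute this into (16), using $-n\ln a\le m$ and $1-a\ge m^2/(2n^2)$. ∎

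Theorem 1 exhibits two regimes. For fixed $n$, $\Delta^*=\Theta(T^{-2n})$ whatever the value of $m$, so one transmitted scalar achieves the order of an $n$-stage cascade. For $n=m\lceil T\rceil$ and large $T$, $\ln(1/\Delta^*)=\Theta(mT)$. Packet length then becomes the limiting resource, since for every $n$,

$$\Delta^*\ge e^{-2c_+mT-\kappa m}(m/n)^{2m}.$$

On a complete graph with a common drop rate, $\ln(1/\Delta^*)\sim\Phi(c_+)$ whenever $T\to\infty$ and $\ln(n/m)=o(T)$.

### D. Stability under Heavier Drops

The filter (11) is tuned to the quality of the network. Call an algorithm *unconditionally stable* if it remains mean-square stable when every $q_e$ is replaced by $tq_e$, for each $t\in(0,1]$. Let $\Delta^u(n,m,T)$ be the infimum of $\Delta$ over such algorithms. Assumption 1 and the error still refer to the nominal rates.

**Theorem 2.** *Fix a network as in Theorem 1 and integers $n\ge m\ge1$. Put $\nu=\min(3m,m+n)$. With constants now also depending on $n$,*

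$$\kappa^{-1}T^{-\nu}\le\Delta^u(n,m,T)\le\kappa T^{-2m}\qquad(T\ge1).$$

*(i) If $\bar L$ has more than $m$ distinct nonzero eigenvalues, in particular if the diameter exceeds $m$, then $\Delta^u=\Theta(T^{-2m})$. The cascade (8) attains this order.*

*(ii) On a complete graph with a common drop rate, $\Delta^u=\Theta(T^{-\nu})$.*

*Proof.* Let $K(w)=wC(I-wA)^{-1}B$, so that

$$\det(I-wM_j)=\det(I-wA)\det(I+\lambda_jK(w)).$$

Choose $a=1-1/(2T)$ and $t=(1-a)/(4+4\beta)$. Scaling the delivery probabilities replaces $\lambda_j$ by $t\lambda_j$, and $\beta$ by a number at most $t\beta$. By Lemma 4(ii), the matrix $t\lambda_jK(a)(I+t\lambda_jK(a))^{-1}$ has spectral radius at most $1/2$. Hence the eigenvalues of $t\lambda_jK(a)$ have modulus at most one, and

$$|\det(I+\lambda_jK(a))|\le(1+1/t)^m.$$

Every eigenvalue $\mu$ of $A$ satisfies $|1-\mu|\ge1-a$, and so $|1-a\mu|\le2|1-\mu|$. Together with (1), this gives

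$$\max\{\det(I-aM_j),\ \det(I-M_j)\}\le\kappa T^m\det(I-A).\tag{20}$$

Now (16) yields $\Delta\ge\kappa^{-1}T^{-3m}$. Since $\det(I-A)\ge(2T)^{-n}$, (17) yields $\Delta\ge\kappa^{-1}T^{-m-n}$.

For the upper bound, use (8) with $\alpha=1-\rho$ and $\epsilon=\rho/(2d_{\max})$, and reset unused states to zero at each step. The recursion is block triangular, and its diagonal blocks have norm at most $\rho$ for every drop pattern. Its time constant is therefore at most $T$ for all drop rates.

Since $0\preceq L(k)\preceq2d_{\max}I$, the matrix $I-L(k)/(2d_{\max})$ multiplies the mean-square disagreement by at most $\gamma_0=1-\lambda_2/(2d_{\max})<1$. By Minkowski's inequality, each stage multiplies the stationary mean-square disagreement by at most $(1-\rho)^2/(1-\sqrt{\gamma_0})^2\le\kappa T^{-2}$.

For (i), return to the proof of Lemma 5. The stationary means satisfy $(I+\lambda_jK(1))\bar u=\lambda_jG_0$. By Cramer's rule,

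$$1+H\bar\xi=\frac{Q(\lambda_j)}{\det(I+\lambda_jK(1))},$$

where the polynomial $Q$ does not depend on $j$, has degree at most $m$, and satisfies $Q(0)=1$. Lagrange interpolation at $m+1$ distinct nonzero eigenvalues gives $1\le\kappa\max_{j\ge2}|Q(\lambda_j)|$. By (20), $\Delta\ge\kappa^{-1}T^{-2m}$.

If the diameter exceeds $m$, the entries along a shortest path show that $I,\bar L,\dots,\bar L^{m+1}$ are linearly independent. The required eigenvalues therefore exist.

For (ii), append to $\min(m,n-m)$ stages of the same cascade the local state

$$\hat x^l(k+1)=\rho\hat x^l(k)+(1-\rho)\big(I-L(k)/\lambda_2\big)x^l(k),$$

and pass on $\hat x^l$ in place of $x^l$. Nothing further is transmitted. Consistency and the block-triangular stability argument are unchanged.

As $\bar L=\lambda_2\Pi$, the sequence $\Pi(I-L(k)/\lambda_2)x^l(k)$ equals $\lambda_2^{-1}(\bar L-L(k))\Pi x^l(k)$, a martingale difference sequence. Hence

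$$\lim_k\mathbb E\|\Pi\hat x^l\|^2\le\kappa\,\frac{(1-\rho)^2}{1-\rho^2}\lim_k\mathbb E\|\Pi x^l\|^2.$$

Each appended state contributes a factor $\kappa/T$, and $2m+\min(m,n-m)=\nu$. ∎

## VI. Numerical Example

Consider the network of [6], a path of four nodes with $p_e=1/2$. All figures below are evaluated from the formulas above.

The nonzero eigenvalues of $\bar L$ are $1$ and $1\pm1/\sqrt2$. By (5), the minimum in (4) is $\gamma=7/9$, attained at $\epsilon=2/3$. Thus $c_-=\ln(9/7)$ and $c_+=\ln2$.

A simple filter already shows the effect of one extra stored scalar. Take $m=1$, $d=2$, and $D(w)=1-\frac{15}{16}\rho w$. With $\zeta=\rho w$,

$$\psi=\zeta\,\frac{17-16\zeta}{16-15\zeta}.$$

Its largest modulus on $|\zeta|=1$ is $\sigma=33/31<\gamma^{-1/2}$, attained at $\zeta=-1$. Lemma 3 gives $\sqrt\Delta\le262(1-\rho)^2$.

One first-order stage, with $0<\epsilon<1/2$ as required in [6], has $\sqrt\Delta\ge(1-\rho)/(1-\rho+0.147)$. At $\rho=0.999$, the filtered stage has root-mean-square error below $2.7\times10^{-4}$, whereas the first-order stage has error above $6.7\times10^{-3}$. Both send one scalar per step.

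## VII. Conclusion

Storage and transmission play different roles in DAT under packet-drops. For constant references and the internally stable linear time-invariant algorithms (7), two conclusions have been established.

- The optimal error exponent is bounded on both sides by expressions $2n\operatorname{arsinh}(cmT/n)$, up to $O(m\ln(2n/m))$. Memory limits accuracy when $n\ll mT$, and packet length limits it when $n\gg mT$.
- Under unconditional stability, with fixed memory and diameter above $m$, the first-order cascade has the optimal order $T^{-2m}$.

The constant $c$ has been identified for complete graphs with a common drop rate. On other networks, the gap between $c_-$ and $c_+$ remains open.
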